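# On the Disentangling Capacity of Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many data points can be disentangled by a ReLU encoder whose layer sizes decrease strictly from $m$ to a fixed number $n_e$. The points are uniform in an $n$-dimensional cube, and each category has $s$ of them. For $n_e\ge 2s$, the capacity is $(m!)^{nk/(k+1)}e^{O(m)}$, where the index $k$ depends on the task. If one random labelling is to be disentangled, then $k=\min\{n_e-2s+2,\,n+1\}$. If all labellings are to be disentangled at once, then $k=\min\{\lfloor n_e/s\rfloor,\,n+1\}$. In both cases the exponent is attained by an explicit encoder that sees neither the sample nor the labels, and no encoder that sees both can improve it. For $2\le n_e<2s$, the first capacity collapses to $\Theta(m^4)$ and the second to a constant.

## 1 Introduction

The encoder of an autoencoder (Hinton and Salakhutdinov, 2006) is a network that becomes narrower with depth. Huang (2022) singled out two things it can do to a finite data set. It can map the set bijectively, and it can *disentangle* it, that is, make each category linearly separable from the others.

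Proposition 2 of that paper disentangles $N$ one-point categories when the input dimensionality $m$ exceeds about $N^2$. Its theorem 8 treats general categories that lie in a low-dimensional subspace, provided that $m$ is large enough. In both results the encoding layer grows with the data, and in the second the encoder is built from the labels.

An autoencoder, however, has a small encoding layer and is not shown any labels. We therefore ask: *for given sizes of the input and encoding layers, how many points can an encoder disentangle, and does it help to know the labels?*

### 1.1 Research Methodology

Three lines of earlier work are close to this question.

The first concerns points that may be placed freely. On the moment curve in $\mathbb R^{2s}$, any $s$ points can be separated from the rest, and no lower dimensionality allows this for large sets (Grünbaum, 2003). Wang et al. (2026) applied this fact to retrieval. Perles posed the corresponding problem for $n$-dimensional manifolds (see Kalai and Wigderson, 2008), and his lower bound $s(n+1)$ is a dimension count like one that we use in lemma 8. These works do not limit the size of the network that produces the points.

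The second concerns memorization (Vardi et al., 2022) and separation by random layers (Dirksen et al., 2022), where the number of points handled is polynomial in the network size. Far more points become possible once a network approximates polynomials, as in Yarotsky (2017). We borrow that idea, as well as digit extraction and layerwise counting from Bartlett et al. (2019).

The third concerns separating random points by lines (Alon et al., 2003; Har-Peled and Jones, 2020). There the obstruction is that several points fall into one cell, and it is the same here.

What we add is the exact number of points that one linear piece of an encoder can serve, as a function of $n_e$ and $s$. This number is the index $k$. It gives matching exponents for every encoding dimensionality $n_e\ge2s$; we know of no earlier result of this kind.

### 1.2 Arrangements and Contributions

Section 2 defines a *labelled task*, with one labelling, and a *universal task*, with all labellings at once. Section 3 constructs the encoders (theorem 1), and section 4 proves that their exponents are optimal (theorem 2). Section 5 treats narrow encoding layers (theorem 3). The resulting capacities for random data are as follows.

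| | $2\le n_e<2s$ | $n_e\ge 2s$: $(m!)^{nk/(k+1)}e^{O(m)}$ with |
|---|---|---|
| labelled task | $\Theta(m^4)$ | $k=\min\{n_e-2s+2,\ n+1\}$ |
| universal task | at most $n_e+1$ | $k=\min\{\lfloor n_e/s\rfloor,\ n+1\}$ |

Section 6 compares them with the worst-case capacity, which is $\Theta(m^3)$ (proposition 1). Section 7 is a discussion.

### 1.3 Several Notes

1. The integers $n,s\ge1$ and $n_e$ are fixed, and $m\to\infty$. "With high probability" means with probability tending to 1.
2. The letters $c$ and $C$ denote positive constants that depend only on $n,s,n_e$ and may change from line to line.
3. We write $\sigma(t)=\max\{0,t\}$, and $\hat y=(1,y)$ for a vector $y$.
4. The data set $D=\{X_1,\dots,X_N\}$ consists of independent uniform points of $Q=[0,1]^n$, except in section 6.
5. The cube is placed in $\mathbb R^m$ by an injective affine map, as in the embedding condition of Huang (2022). The first layer can absorb this map or its left inverse, so we regard an encoder as a function on $\mathbb R^n$.

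## 2 Encoder for Disentangling

**Definition 1.** An *encoder* is a fully connected ReLU network $f$, with arbitrary real weights and biases, whose layer sizes satisfy
$$m>n_1>\dots>n_d>n_e .$$
The depth $d$ and the hidden sizes are free.

**Definition 2.** A set $S\subset D$ is *separated* by $f$ if some affine function of $f(x)$ is positive on $S$ and negative on $D\setminus S$.

- The encoder solves the **universal task** if it separates every set of at most $s$ points of $D$.
- It solves the **labelled task** if it separates each of the categories $\{X_{(j-1)s+1},\dots,X_{js}\}$. Here $N$ is a multiple of $s$.

In the labelled task, the categories form a uniformly random partition that is independent of the positions of the points. In the universal task, a single encoder disentangles every labelling whose categories have at most $s$ points.

**Definition 3.** For $n_e\ge2s$, the *index* of a task is
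$$k=\begin{cases}\min\{n_e-2s+2,\ n+1\}&\text{for the labelled task,}\\ \min\{\lfloor n_e/s\rfloor,\ n+1\}&\text{for the universal task.}\end{cases}$$
Thus $2\le k\le n+1$. The *exponent* of the task is $\gamma=nk/(k+1)$.

### 2.1 Geometric Knowledge

**Definition 4.** A *relation against* $S\subset D$ is an identity $\sum_{x\in D}\alpha_x\widehat{f(x)}=0$ whose coefficients are not all zero, with $\alpha_x\le0$ on $S$ and $\alpha_x\ge0$ on $D\setminus S$.

**Lemma 1.** A set is separated if and only if there is no relation against it. For $D$ and for every subset of $D$, the family of separated sets is determined by the signs of all minors of the matrix with columns $\widehat{f(x)}$, $x\in D$.

*Proof.* The first statement is Gordan's theorem of the alternative. The second follows because the signs of the minors of a matrix determine the sign vectors of its kernel (Björner et al., 1999, chapter 3). ∎

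The next lemma produces relations from random points. Its constant does not depend on the shape of the body that contains them.

**Lemma 2.** Let $1\le j\le n$, and let $Y_0,\dots,Y_j$ be independent uniform points of a convex body $K\subset\mathbb R^n$. Let $V$ be the span of $\hat Y_0,\dots,\hat Y_j$. Conditionally on $V$, for every $v\in V$, the expansion $v=\sum_i\beta_i\hat Y_i$ satisfies
$$\beta_0\le0,\qquad \beta_1,\dots,\beta_j\ge0 \tag{2.1}$$
with probability at least $c$.

*Proof.* Knowing $V$ is the same as knowing the affine hull $E$ of the points. We use the affine Blaschke–Petkantschin formula (Schneider and Weil, 2008, theorem 7.2.7). It says that, given $E$, the points have density proportional to $\Delta^{n-j}$ on $(K\cap E)^{j+1}$, where $\Delta$ is the volume of their simplex.

This description is invariant under affine changes of coordinates in $E$. By John's theorem we may therefore assume that $E=\mathbb R^j$ and $\mathbb B\subset K\cap E\subset j\overline{\mathbb B}$, with $\mathbb B$ the open unit ball. The density is then at least $c\Delta^{n-j}$ on $\mathbb B^{j+1}$.

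The case $v=0$ is trivial, so let $|v|=1$. Let $U_v\subset\mathbb B^{j+1}$ be the open set of affinely independent tuples for which all inequalities in (2.1) are strict. By Fatou's lemma, $\psi(v)=\int_{U_v}\Delta^{n-j}$ is lower semicontinuous on the unit sphere. So $\psi$ has a positive minimum, provided that no $U_v$ is empty.

Choose $y_0\in\mathbb B$ such that $\hat y_0$ is not parallel to $v$. For large $t$ we have $v+t\hat y_0=\tau\hat y$, with $\tau>0$, $y\in\mathbb B$ and $y\ne y_0$. Let $y_1,\dots,y_j$ be the vertices of a small $(j-1)$-simplex that has barycenter $y$ and is orthogonal to $y-y_0$. Then
$$v=-t\hat y_0+\frac{\tau}{j}\sum_{i=1}^j\hat y_i ,$$
so $(y_0,\dots,y_j)\in U_v$. ∎

### 2.2 Basic Principles

**Lemma 3.** (a) For each encoder, $Q$ can be partitioned into at most $(m!)^n$ convex sets on each of which the encoder is affine.

(b) Fix $M$ input points. As $f$ ranges over all encoders, the minors of lemma 1 take at most $\exp(Cm^4\log(mM))$ sign patterns.

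*Proof.* (a) Partition $Q$ according to which units are positive. The parts are convex, and $f$ is affine on each. A layer of $w$ units divides each earlier part into at most $\sum_{i\le n}\binom wi\le(w+1)^n$ parts. The numbers $w+1$ for the different layers are distinct and at most $m$.

(b) There are at most $2^m$ architectures, each with at most $m$ layers and $m^3$ parameters. We use Warren's bound (Goldberg and Jerrum, 1995): $M'\ge1$ polynomials of degree at most $\delta$ in $P$ variables take at most $(8e\delta M')^P$ sign vectors in $\{-,0,+\}^{M'}$.

Once the signs in the earlier layers are fixed at all $M$ points, the preactivations of the next layer are at most $mM$ polynomials of degree at most $m$ in the parameters. Once all layers are fixed, the minors are at most $(2M)^{n_e+1}$ polynomials of degree at most $(n_e+1)m$. Multiplying these at most $m+1$ bounds gives the claim. ∎

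**Definition 5.** Fix a set $G$ of inputs. A bounded function on $G$ is *available at layer* $\ell$ if it agrees on $G$ with an affine function of the outputs of that layer. The input is layer 0.

**Lemma 4.** Let $v$ be available at layer $\ell$. Each of the following can be made available at layer $\ell+1$ with at most two units:

(a) $v$ itself;

(b) the indicator $1[v>0]$, if $|v|$ is bounded away from zero on $G$;

(c) the product $Iv$, if $I$ takes values in $\{0,1\}$ and is available at layer $\ell$.

*Proof.* Let $|v|\le M$, and in (b) let $|v|\ge\delta$. The three functions are
$$\sigma(v+M)-M,\qquad \frac{\sigma(v+\delta)-\sigma(v)}{\delta},\qquad \sigma(v+2MI-M)-M\sigma(I).\qquad ∎$$

We call operation (a) *copying*. The following is a weak form of theorem 3.1 of Daubechies et al. (2022).

**Lemma 5.** For $w\ge8$, every continuous piecewise linear function on $[0,1]$ with at most $M$ breakpoints is computed by a ReLU network with a linear output, width $w$, and a number of hidden layers that depends only on $M,w$ and is $O(1+M/w^2)$.

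Any network whose $\ell$th hidden layer has at most $m-\ell$ units, and whose depth is less than $m-n_e$, becomes an encoder when idle units are added. Bounded outputs pass through the encoding layer unchanged after a constant is added to them, and this does not affect separation.

## 3 Cell-Index Way

We divide the cube into nearly as many cells as lemma 3 permits. The encoder computes the index of the cell and places the cells along a moment curve.

### 3.1 Preliminaries

For an integer $B$, divide $Q$ into $B^n$ equal cubic *cells*. The *cell index*
$$z(x)=\sum_{i=1}^nB^{i-1}\lfloor Bx_i\rfloor$$
is an integer that identifies the cell of $x$ on the set
$$G_\eta=\{x\in Q:\ \operatorname{dist}(Bx_i,\mathbb Z)\ge\eta\ \text{ for all } i\},\qquad\eta>0 .$$

**Lemma 6.** For each large $m$ there is an integer $B\ge C^{-m}m!$ with the following property. Given $\eta>0$ and any $n_e$ linear combinations of
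$$z^j,\quad z^jx_i\qquad(0\le j\le2s,\ 1\le i\le n),$$
some encoder computes them on $G_\eta$, up to additive constants.

*Proof.* Put $r=2s$. Take bases $b_1\ge\dots\ge b_T\ge2$, to be chosen in step 3, and let $B_t=b_1\cdots b_t$ and $B=B_T$. Define remainders and digits by
$$u_{0,i}=x_i,\qquad a_{t,i}=\lfloor b_tu_{t-1,i}\rfloor,\qquad u_{t,i}=b_tu_{t-1,i}-a_{t,i}.$$
Then $z=z_T$, where
$$z_0=0,\qquad z_t=z_{t-1}+\delta_t,\qquad \delta_t=\sum_{i=1}^nB^{i-1}\frac{B}{B_t}\,a_{t,i}.$$

**Step 1: digits.** On $G_\eta$, the number $b_tu_{t-1,i}$ stays at distance at least $\eta/B$ from the integers. Suppose that $u_{t-1,i}$ is available at layer $t-1$. By lemma 4, the indicators $1[b_tu_{t-1,i}>h]$, $1\le h<b_t$, are available at layer $t$. So are their sum $a_{t,i}$ and the remainder $u_{t,i}$.

We copy these indicators up to layer $t+r-1$, and we copy $x$ through all layers. Since $\delta_t$ is a linear combination of the indicators, a function available at one of the layers $t,\dots,t+r-1$ can be multiplied by $\delta_t$ with $O(b_t)$ units of the next layer.

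**Step 2: monomials.** For $y\in\{1,x_1,\dots,x_n\}$ and $0\le i\le j\le r$, we make
$$y\,z_{t-1}^{\,i}\,\delta_t^{\,j-i} \tag{3.1}$$
available at layer $t+j$, by induction on $t$ and $j$. There is nothing to do for $j=0$.

- If $i<j$, then (3.1) is $\delta_t$ times a monomial with the same $t$ and degree $j-1$. That monomial is available at layer $t+j-1$, and step 1 applies.
- If $i=j\ge1$, then (3.1) is zero for $t=1$. For $t>1$ it equals $y(z_{t-2}+\delta_{t-1})^j$. This is a combination of monomials available at layer $t-1+j$, and we copy it once.

It follows that $yz^j=y(z_{T-1}+\delta_T)^j$ is available at layer $T+j$. We copy it up to layer $T+r$, which is the last hidden layer.

**Step 3: sizes.** The work for a given $t$ occupies $O(b_t)$ units in each of the layers $t,\dots,t+r$. Hence layer $\ell$ has at most $C_0b_{\max\{1,\ell-r\}}$ units, for an integer $C_0$ that depends only on $n$ and $r$. Put
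$$C_1=\max\{2C_0,n_e+1\},\qquad T=m-r-C_1,\qquad b_t=\Big\lfloor\frac{m-r-t}{C_0}\Big\rfloor .$$
Then layer $\ell$ has at most $m-\ell$ units and the depth is $m-C_1$, so the network can be padded to an encoder. Finally,
$$B\ge(2C_0)^{-T}\,\frac{(m-r-1)!}{(C_1-1)!}\ge C^{-m}m!.\qquad ∎$$

### 3.2 Disentangling Capability

**Theorem 1.** Let $n_e\ge2s$, and consider either task, with exponent $\gamma$. For each large $m$ there is an encoder, depending neither on the sample nor on the labels, with the following property. If
$$N\le c^m(m!)^{\gamma},$$
then with high probability it is injective on $D$ and solves the task.

*Proof.* Take $B$ from lemma 6, and let $R=B^n$ be the number of cells. For small $c$,
$$N^{k+1}/R^k\to0. \tag{3.2}$$
With $\eta=1/(m\,(m!)^n)$, we have $\Pr(D\not\subset G_\eta)\le2n\eta N\to0$. So we assume that the encoder computes the functions below exactly on $D$.

**Part 1: selecting cells.** Put $\varepsilon=1/(4s)$. For both tasks, the first $2s$ encoding units are
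$$z^j+\varepsilon jz^{j-1}x_1,\qquad 1\le j\le2s. \tag{3.3}$$
The first of them, $z+\varepsilon x_1$, is almost surely injective on $D$. The affine functions of (3.3) are exactly the functions
$$p(z)+\varepsilon p'(z)x_1,\qquad \deg p\le2s. \tag{3.4}$$

Let a nonempty set $S$, with $|S|\le s$, meet the cells with indices $\zeta_1,\dots,\zeta_{s'}$. Let $D_S$ be the set of all data points in these cells. For $\Pi(z)=\prod_a(z-\zeta_a)^2$, the function
$$\pi=\Pi(z)+\varepsilon\Pi'(z)x_1$$
has the form (3.4) and vanishes on $D_S$. At any other integer $z$ we have $\Pi\ge1$ and $|\Pi'|\le2s\,\Pi$. Hence $\pi\ge1/2$ on $D\setminus D_S$.

It therefore suffices to find an affine function $\lambda$ of the encoding units with
$$\lambda=1\text{ on }S,\qquad\lambda=-1\text{ on }D_S\setminus S, \tag{3.5}$$
for then $\lambda-\Lambda\pi$ separates $S$ when $\Lambda$ is large. By Hermite interpolation, (3.4) can be made equal to an arbitrary affine function of $x_1$ on each of the $s'$ cells, independently.

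**Part 2: the universal task.** Add the units
$$z^jx_i,\qquad 0\le j\le s-1,\quad 2\le i\le k-1 .$$
The total is $sk\le n_e$. These units contribute $\sum_iq_i(z)x_i$ for arbitrary polynomials $q_i$ of degree at most $s-1$. So $\lambda$ can be an arbitrary affine function of $(x_1,\dots,x_{k-1})$ on each of the $s'$ cells.

The probability that some cell contains $k+1$ data points is at most $N^{k+1}/R^k$, which tends to 0. Almost surely, any $k$ or fewer data points have affinely independent projections to the first $k-1$ coordinates. Hence (3.5) is solvable for all $S$ simultaneously.

**Part 3: the labelled task.** Add only the units $x_2,\dots,x_{k-1}$. The total is $2s+k-2\le n_e$.

The probability that some category has two points in one cell is at most $sN/R$. The probability that the cells of some category contain $k$ points of other categories is at most $N(sN/R)^k$. Both tend to 0 by (3.2).

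We may thus assume that each category $S$ meets $s$ cells, whose numbers $k_a$ of data points satisfy $\sum_a(k_a-1)\le k-1$. Since $k\ge2$, this implies
$$\sum_a\max\{k_a-2,0\}\le k-2. \tag{3.6}$$

Now (3.5) is a linear system. Its unknowns are one affine function of $x_1$ for each cell and $k-2$ common coefficients of $x_2,\dots,x_{k-1}$. Its rows are independent unless certain minors, which are polynomials in the coordinates of the points, all vanish.

These polynomials are not all identically zero. To see this, substitute $0$ and the basis vector $e_1$ for the first two points of each cell, or just $0$ if $k_a=1$. For all further points substitute distinct vectors among $e_2,\dots,e_{k-1}$, which is possible by (3.6). The resulting rows are independent.

Given their cells, the actual points have a joint density. So the rows are almost surely independent, and (3.5) is solvable. ∎

## 4 Obstruction Mechanism

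Theorem 1 stops working when some cell receives $k+1$ points. We show that this event obstructs every encoder, including one chosen after the sample and its labels are known. Throughout this section, $n_e\ge2s$.

### 4.1 One Fixed Encoder

Let $R=(m!)^n$ and $g=\lceil R^{k/(k+1)}\rceil$, and fix an encoder $f$. Take the parts given by lemma 3(a), with volumes $p_i$, and slice them by parallel hyperplanes. Since $\sum_i\lfloor2Rp_i\rfloor\ge R$, we obtain $R$ convex bodies with disjoint interiors, each of volume $1/(2R)$, on each of which $f$ is affine.

**Lemma 7.** Take $k+1$ groups of $g$ independent uniform points of $Q$. With probability at least $4^{-k-1}$, one of these bodies contains a point of every group.

*Proof.* Let $Z$ count the tuples, with one point from each group, that lie in a common body. Then
$$\mathbb EZ=g^{k+1}R\,(2R)^{-k-1}\in[2^{-k-1},1].$$
Disjoint pairs of tuples contribute at most $(\mathbb EZ)^2\le\mathbb EZ$ to $\mathbb EZ^2$. Pairs that share exactly $i\ge1$ points contribute at most
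$$\binom{k+1}{i}\Big(\frac g{2R}\Big)^{k+1-i}\mathbb EZ\le\binom{k+1}i\mathbb EZ .$$
Hence $\mathbb EZ^2\le2^{k+1}\mathbb EZ$, and $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge4^{-k-1}$. ∎

We call this experiment a *search*. When it succeeds, let $Y_0,\dots,Y_k$ be the first such tuple in a fixed order. This choice depends only on which bodies contain the points. Given that information, $Y_0,\dots,Y_k$ are independent and uniform in one body. On that body, $\widehat{f(x)}=A\hat x$ for a linear map $A$.

**Lemma 8.** For either task, every fixed encoder fails on a sample of
$$N_0=s\big((k+1)g+2s\big)$$
points with probability at least $\theta$, where $\theta>0$ depends only on $n,s,n_e$.

*Proof.* In the labelled task, the search uses the first points of $(k+1)g$ different categories. In each case below, we condition on the bodies that contain the searched points and assume that the searches succeed. By lemma 7, this has probability at least $c$.

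**Case 1: $k=n+1$, either task.** Make one search and condition on $Y_k$. Apply lemma 2 to $Y_0,\dots,Y_n$ with $v=-\hat Y_k$. With probability at least $c$,
$$\hat Y_k+\sum_{i=0}^n\beta_i\hat Y_i=0$$
with the signs (2.1). Applying $A$ gives a relation against $\{Y_0\}$, and also against the category of $Y_0$.

**Case 2: $k\le n$, universal task.** Here $k=\lfloor n_e/s\rfloor$, so $s(k+1)\ge n_e+1$. Make $s$ independent searches, with tuples $(Y_{a,0},\dots,Y_{a,k})$, spans $V_a$ and maps $A_a$. Take one further point $W$, and condition on $W,V_1,\dots,V_s$. The system
$$\alpha\,\widehat{f(W)}+\sum_{a=1}^sA_av_a=0,\qquad v_a\in V_a,$$
has $n_e+1$ equations and $1+s(k+1)\ge n_e+2$ unknowns. Fix a nonzero solution with $\alpha\ge0$.

The tuples are still conditionally independent. By lemma 2, with probability at least $c^s$, the expansion of every $v_a$ in its own tuple has the signs (2.1). Substituting these expansions gives a relation against $\{Y_{1,0},\dots,Y_{s,0}\}$.

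**Case 3: $k\le n$, labelled task.** Here $k+1=n_e-2s+3$. Make one search and condition on the span $V$ of its tuple. Let $W_1,\dots,W_{s-1}$ be the other members of the category of $Y_0$. Let $W_s,\dots,W_{3s-2}$ be points of categories not used in the search. The $W_i$ are independent, uniform in $Q$, and independent of the search.

Call a set $I\subset\{1,\dots,3s-2\}$ of size $s-1$ *good* if the system
$$\sum_{i=1}^{3s-2}\alpha_i\widehat{f(W_i)}+Av=0,\qquad v\in V, \tag{4.1}$$
has a nonzero solution $(\alpha,v)$ with $\alpha_i\le0$ on $I$ and $\alpha_i\ge0$ off $I$.

A good set always exists. Set the last $s-1$ coefficients $\alpha_i$ to zero. There remain $(2s-1)+(k+1)=n_e+2$ unknowns, so there is a nonzero solution. After a change of sign, at most $s-1$ of its $\alpha_i$ are negative. Their indices, completed to size $s-1$ from the last $s-1$ indices, form a good set.

The $W_i$ are exchangeable, so $\{1,\dots,s-1\}$ is good with probability at least $2^{-3s}$. On that event, fix a corresponding solution of (4.1); it depends only on $V$ and the $W_i$. By lemma 2, its vector $v$ has the signs (2.1) with conditional probability at least $c$. Then (4.1) is a relation against the category of $Y_0$. ∎

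**Remark.** Cases 2 and 3 explain the two indices. In the universal task, the set to be separated may take a point from each of $s$ crowded pieces, so these pieces must share the encoding dimensions. A random category meets only one crowded piece, and each of its other members costs exactly two dimensions.

### 4.2 Main Results

**Theorem 2.** Let $n_e\ge2s$, and consider either task, with exponent $\gamma$. If
$$N\ge m^6(m!)^\gamma,$$
then with high probability no encoder solves the task. This holds even if the architecture and the weights may depend on the sample and the labels.

*Proof.* We use the $\varepsilon$-net inequality of Blumer et al. (1989). Suppose that every set of a suitably measurable class has probability at least $\theta$, and that the class has at most $H$ traces on any $2J$ elements, where $J\ge8/\theta$. Then the probability that some set of the class contains none of $J$ independent samples is at most $2H\,2^{-\theta J/2}$.

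We have $N_0\le C(m!)^\gamma$. So $D$ contains $J=\lfloor cm^6\rfloor$ disjoint blocks of $N_0$ points, each a union of categories in the labelled task. An encoder that solves the task on $D$ solves it on every block.

Regard each block as one sample from $Q^{N_0}$. To each encoder assign the set of blocks on which it fails. These sets form a semialgebraic family, and each has probability at least $\theta$ by lemma 8. Lemmas 1 and 3(b), with $M=2JN_0$, give
$$\log H\le Cm^4\log(2mJN_0)\le Cm^5\log m .$$
Hence the probability that some encoder succeeds on all blocks is at most $2\exp(Cm^5\log m-cm^6)$, which tends to 0. ∎

**Corollary 1.** Let $n_e\ge2s$. With probability tending to 1 as $N\to\infty$, the least input dimensionality for which an encoder solves the task on $N$ random points is
$$m=(1+o(1))\,\frac{k+1}{nk}\cdot\frac{\log N}{\log\log N}.$$

*Proof.* Solvability is monotone in $m$, and $\log m!=(1+o(1))\,m\log m$. Apply theorems 1 and 2. ∎

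**Example.** Let $n=3$ and $s=2$. The exponent $\gamma$ takes the following values.

| $n_e$ | 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|
| labelled task | $2$ | $9/4$ | $12/5$ | $12/5$ | $12/5$ |
| universal task | $2$ | $2$ | $9/4$ | $9/4$ | $12/5$ |

In general, the exponent stops growing at $n_e=n+2s-1$ for the labelled task and at $n_e=s(n+1)$ for the universal task.

## 5 Narrow Encoding Layers

With fewer than $2s$ encoding units, the labels have to be stored in the weights. The construction below follows the storage scheme of Vardi et al. (2022), with digits in a large base.

**Theorem 3.** Let $2\le n_e<2s$.

(a) No encoder solves the universal task if $N\ge n_e+2$.

(b) If $N\ge Cm^4$, then with high probability no encoder solves the labelled task.

(c) If $N\le cm^4$, then with high probability some encoder is injective on $D$ and solves the labelled task.

*Proof.* **Part (a).** Any $n_e+2\le2s+1$ vectors $\widehat{f(x)}$ are linearly dependent. After a change of sign, at most $s$ coefficients of the dependence are negative. This is a relation against the set of those points.

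**Part (b).** Condition on the unordered set $D$. The labelling is then a uniformly random partition into $K=N/s$ sets of size $s$.

By Clarkson and Shor (1989), $N$ points of $\mathbb R^{n_e}$ have $O(N^{\lfloor n_e/2\rfloor})$ subsets of size at most $s$ that can be cut off by a hyperplane. General position is not needed, because strict separation survives small perturbations. So a fixed encoder separates at most $CN^{s-1}$ sets of size $s$.

There are $N!/(s!^KK!)$ partitions in all. A fixed encoder therefore solves the task with probability at most
$$\frac{(CN^{s-1})^K/K!}{N!/(s!^KK!)}\le(C/N)^{N/s}.$$
By lemmas 1 and 3(b), encoders produce at most $\exp(Cm^4\log(mN))$ families of separated sets. The union bound tends to 0 when $N/m^4$ exceeds a large constant.

**Part (c).** Put $b=\lfloor m/10\rfloor$ and $T=\lfloor m/120\rfloor$. Sort the first coordinates of the data as $\xi_1<\dots<\xi_N$, and put $\xi_0=0$. Since $N^2b^{-9}\to0$, with high probability there are multiples $\tau_i$ of $b^{-9}$ with $\xi_{i-1}<\tau_i<\xi_i$.

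Let $y_i\le N$ be the category number of the $i$th point in this order. Split the points into runs of $T$ consecutive ones. Put
$$\Delta_i=(y_i,y_i^2)-(y_{i-1},y_{i-1}^2),$$
omitting the second term at the start of each run. Then
$$(y_j,y_j^2)=\sum_{i\text{ in the run of }j}1[\xi_j>\tau_i]\,\Delta_i. \tag{5.1}$$

The entries of $\Delta_i$ are integers of absolute value at most $N^2<b^9/2$. After a fixed shift, the record $(\tau_i,\Delta_i)$ thus takes 27 digits in base $b$. Fill up the last run with records having $\tau_i=0$ and $\Delta_i=0$. For each run, concatenate its records into the expansion of a number in $[0,1)$, and add $\frac12b^{-27T}$. Call the result $\omega$.

A piecewise linear function with at most $2\lceil N/T\rceil$ breakpoints sends each $\xi_j$ to the $\omega$ of its run. By lemma 5, it is computed with width $\lfloor m/4\rfloor$ and depth at most $m/4$, if $c$ is small. One more unit per layer copies $x_1$.

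Next we extract one digit of $\omega$ per layer, as in step 1 of lemma 6, with $2b+O(1)$ units. The added half digit keeps the relevant numbers away from the integers. After each record, two more layers form the indicator and the product in (5.1), by lemma 4, and add the result to a running sum. This takes $29T\le m/4$ layers.

The whole network has width and depth at most $m/2$, so it can be padded to an encoder. Its output is $(y,y^2)$, where $y$ is the category number of the input. The affine function $\frac12-(y-y')^2$ of this output separates category $y'$. Adding a small positive multiple of $x_1$ to the first output makes the map injective and preserves separation. ∎

**Remark.** For $s\ge2$, the single encoding unit that raises $n_e$ from $2s-1$ to $2s$ raises the labelled capacity from $\Theta(m^4)$ to $(m!)^{2n/3}e^{O(m)}$.

## 6 Comparison with Worst-Case Data

Proposition 2 of Huang (2022) concerns arbitrary data sets. For these, known tools give the correct order. The negative part below adapts the parameter-counting arguments of Sontag (1997) and Siegel (2023).

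**Proposition 1.** Let $n_e\ge2s$ and let $m$ be large. For every set of at most $cm^3$ points of $\mathbb R^m$, some encoder solves the universal task. There are $3(m^3+1)$ collinear points for which no encoder solves it, even when $s=1$.

*Proof.* **Part 1.** Choose an affine function $t$ that maps the data injectively into $(0,1)$; this is a discriminating hyperplane in the sense of Huang (2022). Apply lemma 5, with $w=\lfloor m/(4s)\rfloor$, to the piecewise linear interpolants of $t,t^2,\dots,t^{2s}$ on the data. Run in parallel, the $2s$ networks have width and depth at most $m/2$. A set $S$ is then separated by $\delta-\prod_{x\in S}(t-t(x))^2$ for small $\delta>0$.

**Part 2.** Restrict the encoders to a line. Each architecture has at most $P=m^3$ parameters. At a breakpoint of $f$, consider the first layer that contains a unit whose output is not locally affine. The preactivation of that unit is locally affine, nonconstant, and zero at the breakpoint. Its slope and intercept are polynomials in the parameters, determined by an activation pattern. So every breakpoint is a value of one of finitely many rational functions of the parameters.

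Any $P+1$ rational functions of $P$ variables satisfy a nonzero polynomial identity. Multiply these polynomials over all choices of the functions and all architectures. The product is a nonzero polynomial, so it has no zero on some box $I_0\times\dots\times I_P$ with disjoint nondegenerate closed intervals as sides. Hence no encoder has a breakpoint in every $I_i$.

Let the data be the endpoints and midpoints of these intervals. Every encoder is affine on some $I_i$, and so does not separate its midpoint. ∎

## 7 Discussion

For $n_e\ge2s$, the capacity on random data is governed by the number of linear pieces that an encoder can form, and by the number $k$ of points that one piece can serve. Knowing the labels does not change the exponent. Having to serve all labellings does change it, by dividing the encoding dimensions among the $s$ members of a category.

Theorems 1 and 2 leave a factor $e^{O(m)}$ between them, which we have not removed. The constructed encoders use very large weights and very small margins, so they show what the architecture can represent, not what training will find. The impossibility results place no restriction on weights or margins, and therefore apply to every training method.
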